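# A Newhouse phenomenon for the control sets of one-input systems in dimension at least six

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we show that having infinitely many control sets is not an exceptional property. On any closed manifold of dimension at least six, and for $2\le r\le\infty$, we construct a nonempty $C^r$-open set of control-affine systems with one bounded input in which a Baire generic system has infinitely many control sets with nonempty interior, and infinitely many chain control sets. For $r=\infty$, all the systems can be taken to satisfy the Lie algebra rank condition. The same holds for any number of inputs if the control range is a convex body with a corner, for instance a polytope.

## 1 Introduction

The control sets of a system are the maximal regions where approximate controllability holds. Those with nonempty interior organize its global behavior (see [7]), and the first thing one wants to know about them is how many there are.

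For linear control systems on Lie groups, this question has led to several uniqueness and counting theorems [3, 4, 8, 9]. On the two-dimensional solvable group, with one input taking values in an interval, Ayala and Da Silva [2] computed the control sets explicitly. In their family, infinitely many control sets occur only on a hyperplane of the parameter space. There the Lie algebra rank condition fails and every control set has empty interior.

It is natural to ask whether this is a general principle. *Does a generic control-affine system on a closed manifold have finitely many control sets with nonempty interior?*

There are good reasons to expect so. Under the rank condition, which is generic [16], the *invariant* control sets are finite in number [7, Chapter 3]. On compact orientable surfaces, Davydov proved that a generic smooth control system is structurally stable, and described its zones of controllability [10, 11]; see also [12]. Without control, Newhouse [18] found open sets of dynamical systems whose generic element has infinitely many sinks. However, a control of fixed size is very large compared with the distances between such sinks, and one expects it to merge all but finitely many of them. For nondegenerate random perturbations, a finiteness theorem of this kind was proved by Araújo [1].

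The goal of this paper is to show that the answer is negative in every dimension $n\geq6$, in the $C^r$ topology for every $2\le r\le\infty$, already for one input with values in an interval. We construct an open set of systems in which the generic one has infinitely many control sets with nonempty interior. We are not aware of an earlier locally generic example.

The starting point is a feature of the planar computation in [2, Section 3.4.2]. There, an extreme value of the control has an invariant ray, and all other values push to the same side of it. We build a system with two such one-sided quantities, the first expanded and the second contracted, and with a homoclinic tangency that converts the second into the first. Near the tangency we create periodic orbits along which the control cannot help. It cannot alter their itinerary, because the expanded quantity would eject the trajectory first. It cannot bring them substantially closer to the tangency, because it only increases the contracted quantity. Hence their control sets do not merge.

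Several tools come from smooth dynamics. The Baire argument follows Newhouse [18]. The tangency is made persistent by a blender of Bonatti and Díaz [6], in the covering form of Nassiri and Pujals [17], acting on tangent planes as in Barrientos and Raibekas [5]. We prove the version that we need. The new ingredient is a region that no control can leave and return to (Proposition 3.7).

Section 2 contains the definitions, two criteria for finding control sets, and an explicit model map. In Section 3 we state the main theorem and prove it in steps: we build the open set, find the tangency, close it up to a periodic orbit, and trap the controlled trajectories that return to this orbit.

## 2 Preliminaries

### 2.1 Control-affine systems and control sets

Let $M$ be a closed smooth manifold of dimension $n$ with a Riemannian distance $d$. Let $\Omega\subset\mathbb R^m$ be compact and convex with nonempty interior. We consider systems
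$$\dot x=X(x)+Y(x)u,\qquad Y(x)u=\sum_{i=1}^m u_iY_i(x),\tag{$\Sigma$}$$
with measurable controls taking values in $\Omega$. For $2\le r\le\infty$, let $\mathcal S^r$ be the Baire space of tuples $(X,Y_1,\dots,Y_m)$ of $C^r$ vector fields, with the $C^r$ topology. A smooth system satisfies the *Lie algebra rank condition* (LARC) if these fields and their iterated brackets span every tangent space.

A point $u_*\in\Omega$ is a *corner* if there is a linear functional $\ell$ with
$$\ell(u-u_*)\geq|u-u_*|\qquad\text{for all }u\in\Omega.\tag{1}$$
The endpoints of an interval and the vertices of a polytope are corners.

Write $\mathcal O^+(x)$ for the set of points reachable from $x$. A *control set* is a nonempty set $\mathcal C$ that is maximal with the following properties:

(i) from each point of $\mathcal C$ starts a trajectory that remains in $\mathcal C$;

(ii) $\mathcal C\subset\operatorname{cl}\mathcal O^+(x)$ for every $x\in\mathcal C$.

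An *$(\epsilon,T)$-chain* is a finite sequence of trajectories of duration at least $T$, each followed by a jump of size at most $\epsilon$. Two points are *chain equivalent* if, for all $\epsilon,T>0$, such chains join them in both directions. The classes of this relation are the *chain control sets* (cf. [7]).

A *$\delta$-trajectory* is a Lipschitz curve with $|\dot x-X(x)-Y(x)u|\le\delta$ almost everywhere, for some control $u$. Closed curves always have positive duration and are extended periodically.

**2.1 Lemma:** *Suppose that any two points of an open neighborhood $O$ of $x$ are joined by a trajectory of positive duration. Then $x$ is an interior point of a control set $\mathcal C$ and belongs to a chain control set $\mathcal E$. For every $\delta>0$, both sets lie in the closure of the union of the closed $\delta$-trajectories through $x$.*

**Proof:** The union $\mathcal C_0$ of the closed trajectories through $x$ contains $O$ and satisfies (i) and (ii). By Zorn's lemma it lies in a control set $\mathcal C$. If $x'\in\mathcal C$, some control steers $x'$, and hence a neighborhood of $x'$, into $O$. Since $x'\in\operatorname{cl}\mathcal O^+(x)$, we get $x'\in\operatorname{cl}\mathcal C_0$.

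The point $x$ lies on a closed trajectory, so it belongs to a chain control set $\mathcal E$. Given $x'\in\mathcal E$, take $(\epsilon,1)$-chains from $x$ to $x'$ and back, and spread each jump over the preceding unit of time. For small $\epsilon$ this gives a closed $\delta$-trajectory through $x$ and $x'$. $\square$

**2.2 Lemma:** *Let $\Sigma$ be smooth, $\hat u\in\operatorname{int}\Omega$ and $F=X+Y\hat u$. Let $x$ lie on a periodic orbit of $F$, and suppose that the vectors $\operatorname{ad}_F^iY_1(x)$, $0\le i<n$, span $T_xM$. Given $\rho>0$, there is a neighborhood $O$ of $x$ with the following property. For every system $C^1$-close enough to $\Sigma$, any two points of $O$ are joined by a trajectory of positive duration whose control stays within $\rho$ of $\hat u$.*

**Proof:** Let $T$ be the period and $\phi_t$ the flow of $F$. Write $\varphi(T,x',u)$ for the endpoint of the trajectory from $x'$ with control $u$.

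Suppose that a covector annihilates the range of the derivative of $u\mapsto\varphi(T,x,u)$ at $u\equiv\hat u$. Transported back to time $0$, it annihilates $((\phi_{-t})_*Y_1)(x)$ for all $t\in[0,T]$. Differentiating at $t=0$ shows that it is zero.

Hence there are piecewise constant functions $v_1,\dots,v_n$ such that $\lambda\mapsto\varphi(T,x,\hat u+\sum\lambda_iv_i)$ has invertible derivative at $0\in\mathbb R^n$. This map depends continuously, in the $C^1$ topology, on the initial point and on the system. The inverse function theorem with parameters gives the result. $\square$

### 2.2 A model map

From now on $n\geq6$. We write the points of $\mathbb R^{n-1}$ as
$$p=(z,a,b_1,b_2,w),\qquad w\in\mathbb R^{n-5},$$
and abbreviate $\xi=(z,a)$, $b=(b_1,b_2)$ and $y=(b,w)$. In these coordinates, $|\cdot|$ is the maximum norm and $\|\cdot\|$ is the Euclidean norm. Put
$$\Lambda=10^6,\qquad\theta=10^{-7},\qquad L=\operatorname{diag}(0.9,\,0.8),\qquad\xi_*=(1,5),\qquad\mathbf 1=(1,\dots,1)\in\mathbb R^{n-5}.$$
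Let $L_0=\theta L$ and $\beta_0=0$. Let $L_1=\dots=L_4=L$, and let $\beta_1,\dots,\beta_4$ be the four points $(\pm\frac12,\pm\frac12)$.

Consider the boxes
$$B_j=\{|z|\le6,\ |a-j|\le\tfrac14,\ |y|\le6\}\quad(0\le j\le4),\qquad B_5=\{|\xi-\xi_*|\le\tfrac14,\ |y|\le6\},$$
and call $\mathcal B$ their union. The $a$-coordinates of points in different boxes differ by at least $\frac12$. Define
$$f_0(p)=\begin{cases}\big(\Lambda z,\ 100(a-j),\ L_jb+\beta_j,\ \theta^2w+j\mathbf 1\big)&\text{near }B_j,\ j\le4,\\[2pt]\big(b_1+200\|\xi-\xi_*\|^2,\ b_2,\ \xi-\xi_*,\ \theta^2w+5\cdot\mathbf 1\big)&\text{near }B_5.\end{cases}\tag{2}$$
The first five branches form a horseshoe that expands $\xi$ and contracts $y$. The last branch is a fold. We will use three properties.

**(M1)** The branches are orientation preserving embeddings with disjoint images, and $|y|\le5.9$ on $f_0(\mathcal B)$. By the disc theorem [13, Chapter 8], $f_0$ extends from a neighborhood of $\mathcal B$ to a diffeomorphism of $\mathbb R^{n-1}$ that is joined to the identity by a compactly supported isotopy.

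**(M2)** A full orbit contained in $\mathcal B$ is contained in $\operatorname{int}\mathcal B$. Indeed, a point with $|y|=6$ is not in $f_0(\mathcal B)$, and a point on a $\xi$-face of a box is mapped into $\{|\xi|>6\}$.

**(M3)** Let $v=\frac1{200}\partial_z+\partial_{b_1}$. For $p\in\mathcal B$, both $v$ and $Df_0(p)v$ are combinations of $\partial_z$ and $\partial_{b_1}$ with positive coefficients. On $B_5$, for example, $Df_0(p)v=(2z-1)\partial_z+\frac1{200}\partial_{b_1}$. We fix $\gamma\in(0,1)$ such that, for every $p\in\mathcal B$ and every convex combination $v'$ of these two vectors, both coefficients of $v'$ are at least $2\gamma|v'|$.

## 3 Systems with infinitely many control sets

The rest of the paper proves the following result.

**3.1 Theorem:** *Let $M$ be a closed manifold of dimension $n\geq6$ and let $2\le r\le\infty$. Let $m\geq1$, and let $\Omega\subset\mathbb R^m$ be compact and convex, with nonempty interior and a corner $u_*$. There are a nonempty open set $\mathcal V\subset\mathcal S^r$ and a residual subset $\mathcal R\subset\mathcal V$ such that:*

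1. *Every system in $\mathcal R$ has infinitely many control sets with nonempty interior, and infinitely many chain control sets.*
2. *For every system in $\mathcal R$, this remains true when $\Omega$ is replaced by any compact convex $\Omega'\subset\Omega$ that is a neighborhood of $u_*$ in $\Omega$.*
3. *If $r=\infty$, the set $\mathcal V$ can be chosen so that all its systems satisfy the LARC.*

### 3.1 The open set of systems

Embed $\mathbb R^{n-1}\times\mathbb R/\mathbb Z$ as an open subset of $M$. Call $t$ the last coordinate, and identify the *section* $\{t=0\}$ with $\mathbb R^{n-1}$. Take the isotopy in (M1) to be stationary near $t=0$ and $t=1$. Its suspension, cut off outside a large compact set, is a smooth vector field $F_1$ on $M$. Near $\mathcal B$, the return map of $F_1$ is $f_0$ and the return time is $1$. Let $W$ be the union of the orbit segments of duration $1$ that start in $\mathcal B$.

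We first modify $F_1$ away from $W$, to prevent trajectories that leave the boxes from coming back. A closed curve is called *confined* if it meets the section, and does so only at points of $\mathcal B$.

**3.2 Lemma:** *There are a smooth vector field $F_0$, equal to $F_1$ near $W$, and $\delta_0>0$ with the following property. If two closed Lipschitz curves satisfying $|\dot x-F_0(x)|\le\delta_0$ intersect, and one is confined, then so is the other.*

**Proof:** We use a Lyapunov function in the spirit of [19]. Let $K$ be the compact union of the full $F_1$-orbits contained in $W$. By (M2), $K$ meets the section inside $\operatorname{int}\mathcal B$, so $K\subset\operatorname{int}W$.

Take a smooth $\chi\geq0$ whose zero set is $W$. With $\phi_\tau$ the flow of $F_1$, put
$$h^\pm(x)=\int_0^\infty e^{-\mu\tau}\chi(\phi_{\pm\tau}x)\,d\tau,\qquad h=h^+-h^-.$$
For large $\mu$ these functions are of class $C^n$. They vanish on $K$, and $h^++h^->0$ off $K$. Since $F_1h=\mu(h^++h^-)-2\chi$, we have $F_1h>0$ on $W\setminus K$. The same then holds on $W'\setminus K$, for some compact neighborhood $W'$ of $W$.

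Let $\psi:M\to[0,1]$ be smooth, equal to $0$ near $W$ and to $1$ outside $W'$. Replace $h$ by $h-c\psi$, where $c$ is a small regular value of $h$. Then $F_1h>0$ still holds on $W'\setminus K$, and $dh\neq0$ on $h^{-1}(0)\setminus K$. Put $F_0=(1-\psi)F_1+\psi G$, where $G$ is smooth and uniformly close to $\nabla h$. For some $\kappa>0$,
$$F_0h>0\quad\text{on }H\setminus K,\qquad H=W'\cup\{|h|\le\kappa\}.$$

Consider closed curves in $H$ with $|\dot x-F_0|\le\delta_0$, and let $\delta_0\to0$. Along them, $h$ is strictly increasing outside a neighborhood of $K$ that shrinks to $K$. Hence the maximum and the minimum of $h$ on these curves tend to $0$. If the curves accumulated at a point $x\notin K$, then $h$ would vanish along the $F_0$-orbit of $x$, contradicting $F_0h(x)>0$. So, for small $\delta_0$, all such curves lie in any prescribed neighborhood of $K$.

For small $\delta_0$, the confined curve in the statement lies in $W'$. It is therefore close to $K$, and lies in $\{|h|<\kappa\}$. The other curve meets this set. It cannot leave it, because it is closed and can cross the levels $\pm\kappa$ only upwards. It is therefore close to $K$ as well, and so it is confined. $\square$

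For $\eta>0$, define the compact set of *pushes*
$$\Pi=\big\{\pi\in\mathbb R^{n-1}:\ |\pi|\le\eta,\ \ \min(\pi_z,\pi_{b_1})\geq\gamma|\pi|,\ \ |(\pi_a,\pi_{b_2},\pi_w)|\le\eta\,\pi_{b_1}\big\}.$$
The last two conditions define a convex cone.

**3.3 Proposition:** *For every small $\eta>0$ there is a nonempty open set $\mathcal V\subset\mathcal S^r$ whose systems satisfy:*

1. *$|X+Yu-F_0|<\delta_0/2$ on $M$, for all $u\in\Omega$.*
2. *The return map $f$ of $F=X+Yu_*$ is defined on a fixed neighborhood of $\mathcal B$, where $\|f-f_0\|_{C^2}<\eta$.*
3. *A trajectory that starts at $p\in\mathcal B$, with any control, next meets the section at a point of $f(p)+\Pi$.*

**Proof:** Let $\vartheta:[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ near $1$. Consider the point reached at time $t$ by the $F_1$-orbit of a point $p$ near $\mathcal B$. Let $V$ be the vector at that point which the flow carries, at time $1$, to
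$$(1-\vartheta(t))\,Df_0(p)v+\vartheta(t)\,v.\tag{3}$$
Near the section this gives $V=v$, so the definitions are compatible. Extend $V$ smoothly to $M$.

For small $\lambda>0$, put $Y^0u=\lambda\ell(u)V$ and $X^0=F_0-Y^0u_*$. Let $\mathcal V$ be a neighborhood of $(X^0,Y^0)$ that is $C^2$-small compared with $\lambda$. Items 1 and 2 are then clear. By (1), every system in $\mathcal V$ can be written as
$$\dot x=F(x)+\lambda\,\ell(u-u_*)\big(V(x)+\varrho(x,u)\big),\qquad\ell(u-u_*)\geq0,$$
with $\varrho$ uniformly as small as we wish.

Lift $t$ to $[0,1]$. Let $\Phi$ send a point near $W$ to the point where its $F$-orbit reaches $t=1$. Along a trajectory that starts at $p$, the function $\Phi$ goes from $f(p)$ to the next intersection with the section. Since $D\Phi\,F=0$, its derivative is $\lambda\ell(u-u_*)$ times a vector that is as close as we wish to one of the vectors (3). By (M3), this derivative lies in the cone defining $\Pi$. So does its integral, whose norm is at most $\eta$ when $\lambda$ is small. $\square$

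We now fix $\alpha=\gamma/1000$. The symbol $o(1)$ will denote a quantity bounded by a function of $\eta$ alone that tends to zero with $\eta$. We take $\eta$ small enough for the finitely many estimates below, none of which depends on the length of an orbit. In Sections 3.2 to 3.5, $f$ is the return map of a system in $\mathcal V$.

### 3.2 Invariant manifolds of the return map

A *horizontal disc* is the graph of a $C^2$ function $y=\Delta(\xi)$ on $\{|\xi|\le7\}$, with $|\Delta|\le6$ and with first and second derivatives bounded by $\sqrt\eta$.

**3.4 Lemma:** *The following holds.*

1. *There is a function $\zeta(p)=z-\sigma(a,y)$, with $\|\sigma\|_{C^2}=o(1)$, such that for $p\in B_0\cup\dots\cup B_4$,*
$$\zeta(f(p))=\Lambda(p)\zeta(p),\qquad\Lambda/2\le\Lambda(p)\le2\Lambda.$$
*Moreover, $\zeta(p+\pi)\geq\zeta(p)+\frac\gamma2|\pi|$ for every $p$ and every $\pi\in\Pi$.*
2. *The map $f$ has a unique fixed point $P$ in $B_0$, which depends continuously on the system. The points whose forward orbit stays in $B_0$ converge to $P$. They form a graph $W^s=\{\xi=\omega(y),\ |y|\le6\}$ with $\|\omega\|_{C^1}=o(1)$, and $\zeta=0$ on $W^s$.*
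3. *If $\Delta$ is a horizontal disc and $j\le4$, then $\Gamma_j\Delta:=f(\Delta\cap B_j)\cap\{|\xi|\le7\}$ is a horizontal disc. The map $\Gamma_j$ contracts the $C^0$ distance by the factor $0.95$.*

**Proof:** 1. On the first five boxes, $f_0(z,\bar p)=(\Lambda z,g(\bar p))$, where $\bar p=(a,y)$. By the disc theorem, $g$ extends to a compactly supported diffeomorphism, which we regard as acting on a large flat torus $\mathbb T$. Since $\|Dg\|=100$ near the boxes, there is a smooth function $\tilde\Lambda>\max(1,\|Dg\|^2)$ on $\mathbb T$ that equals $\Lambda$ near the boxes.

Then $\{0\}\times\mathbb T$ is a compact $2$-normally hyperbolic invariant manifold of the diffeomorphism $(z,\bar p)\mapsto(\tilde\Lambda(\bar p)z,g(\bar p))$. By [14, Theorem 4.1], every $C^2$-close diffeomorphism has a $C^2$-close invariant manifold. Apply this after adding $f-f_0$, multiplied by a fixed cutoff function equal to $1$ on $B_0\cup\dots\cup B_4$ and supported near this set.

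We obtain a graph $z=\sigma(\bar p)$ such that $\zeta(p)=0$ implies $\zeta(f(p))=0$ on these five boxes. There $\partial_z(\zeta\circ f)=\Lambda+o(1)$, which gives the first formula. The second follows from $\pi_z\geq\gamma|\pi|$ and $D\sigma=o(1)$.

2. On $B_0$, the map $f$ is a small perturbation of a hyperbolic linear map, so the stable manifold theorem applies [15, Section 6.2]. By item 1, a forward orbit that stays in $B_0$ must have $\zeta=0$.

3. The map $\xi\mapsto\xi(f(\xi,\Delta(\xi)))$ is $C^2$-close to an expanding affine map whose image contains $[-25,25]^2$. It therefore has an inverse on $\{|\xi|\le7\}$, and $\Gamma_j\Delta$ is a graph. By (M1), $|\Gamma_j\Delta|\le6$.

For $f_0$, the first and second derivatives of the graph are divided by at least $100$, and distances between graphs are multiplied by at most $0.9$. Passing to $f$ adds $O(\eta)$ to the derivatives and to the last factor. $\square$

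### 3.3 A persistent tangency

The next result provides an unstable leaf of the horseshoe whose image under the fold is tangent to the hypersurface $\{\zeta=0\}$ at a point of $W^s$.

**3.5 Proposition:** *There are a point $q\in\operatorname{int}B_5$, a linear map $E:\mathbb R^2\to\mathbb R^{n-3}$ and indices $j_1,j_2,\ldots\in\{1,2,3,4\}$ such that:*

1. *$f(q)\in W^s$, and $d(\zeta\circ f)_q$ vanishes on the graph of $E$.*
2. *As $k\to\infty$, the value and the derivative of $\Gamma_{j_1}\cdots\Gamma_{j_k}\Delta$ at $\xi(q)$ converge to $y(q)$ and $E$, uniformly in the horizontal disc $\Delta$.*

**Proof:** We let $f$ act on pairs $(p,E)$, where the matrix $E$ represents the plane $dy=E\,d\xi$. Writing $f=(f^\xi,f^y)$, this action is
$$\hat f(p,E)=\Big(f(p),\ (\partial_\xi f^y+\partial_yf^y\,E)(\partial_\xi f^\xi+\partial_yf^\xi\,E)^{-1}\Big).$$
We use it for $p\in B_1\cup\dots\cup B_4$ and $|E|\le6$, where $|E|$ is the largest absolute value of an entry. It is injective, and $O(\eta)$-close in $C^1$ to the action of $f_0$. The latter is affine on each box and divides $E$ by at least $100$.

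Put $s=(w,E)$. A *vertical disc* is a graph $(\xi,b)=\Psi(s)$ over $\{|s|\le6\}$, with Lipschitz constant at most $1/25$, on which $|\xi|\le6$ and $|b|\le1$.

*Step 1. Every vertical disc contains the image under $\hat f$ of a vertical disc lying over one of $B_1,\dots,B_4$.*

Choose $j$ so that the $b$-component of $\Psi(0)$ is within $\frac12$ of $\beta_j$. Then $|b-\beta_j|\le\frac12+\frac6{25}=0.74$ on the whole disc. Let
$$A_j(z,a,b)=(\Lambda z,\,100(a-j),\,Lb+\beta_j).$$
Over $B_j$, write $\hat f=(A_j(\xi,b)+\varrho,\ \hat s)$, where $\varrho$ is $O(\eta)$ in $C^1$. The function $\hat s$ takes values in $\{|s|\le6\}$. Its Lipschitz constant is at most $0.02$ in $s$, and is $O(\eta)$ in $(\xi,b)$.

The point $\hat f(\xi,b,s)$ lies on the given disc exactly when
$$(\xi,b)=A_j^{-1}\big(\Psi(\hat s(\xi,b,s))-\varrho(\xi,b,s)\big).$$
Since $0.74/0.8<1$, the right-hand side maps $\{|z|\le6,\ |a-j|\le\frac14,\ |b|\le1\}$ into itself. Its Lipschitz constant in $(\xi,b)$ is $O(\eta)$. Its fixed point is a function of $s$ with Lipschitz constant at most $1.25\cdot0.02/25+O(\eta)<1/25$. This proves Step 1.

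*Step 2. The pairs satisfying item 1 contain a vertical disc.*

For $p\in B_5$, item 1 consists of the four scalar equations
$$f^\xi(p)-\omega(f^y(p))=0,\qquad\partial_\xi(\zeta\circ f)(p)+\partial_y(\zeta\circ f)(p)\,E=0.$$
Let $E^1$ be the first row of $E$. By Lemma 3.4, up to terms that are $o(1)$ in $C^1$, these equations are
$$b_1+200\|\xi-\xi_*\|^2=0,\qquad b_2=0,\qquad400(\xi-\xi_*)+E^1=0.$$
The latter system has invertible derivative in $(\xi,b)$, and its solution is
$$\xi=\xi_*-E^1/400,\qquad b=\big(-\|E^1\|^2/800,\ 0\big).$$
For $|s|\le6$, this solution has $|\xi-\xi_*|\le0.015$, $|b|\le0.09$ and Lipschitz constant at most $0.03$. The implicit function theorem proves Step 2.

*Step 3. Conclusion.*

Apply Step 1 repeatedly, starting with the disc of Step 2. We obtain indices $j_1,j_2,\dots$ and a nested sequence of nonempty compact subsets of that disc. A point $(q,E)$ in their intersection has a backward $\hat f$-orbit $(q_k,E_k)$ with $q_k\in B_{j_k}$ and $|E_k|\le6$.

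The points $q$ and $q_k$ are images of points of $\mathcal B$, so they satisfy $|y|\le5.95$. In particular, $q\in\operatorname{int}B_5$. Also $|E_k|\le|E_{k+1}|/100+O(\eta)$ for all $k$, which gives $|E_k|=O(\eta)$.

Thus the affine graph through $q_k$ with slope $E_k$ is a horizontal disc. Its image under $\Gamma_{j_1}\cdots\Gamma_{j_k}$ passes through $q$ with slope $E$. The image of any other horizontal disc is within $12\cdot0.95^k$ of this one in $C^0$. Since second derivatives are uniformly bounded, the $C^1$ distance also tends to zero uniformly. $\square$

### 3.4 Periodic orbits near the tangency

**3.6 Proposition:** *Let a smooth system in $\mathcal V$ and $\rho>0$ be given. There is an arbitrarily $C^\infty$-small change of $X$, leaving $f$ unchanged on $B_0\cup\dots\cup B_4$, after which $f$ has a periodic orbit $p_0,\dots,p_N$, with $f(p_N)=p_0$, that has the following properties.*

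1. *$p_N\in B_5$, and $p_i\in B_{\iota_i}$ with $\iota_i\le4$ for $i<N$. Some $p_i$ satisfies $d(p_i,P)<\rho$.*
2. *The number $\varepsilon=\zeta(p_0)$ satisfies $0<\varepsilon<10^{-4}$. For some $l\le N$ we have $\iota_0=\dots=\iota_{l-1}=0$ and $12\,\theta^l\le\varepsilon/10$.*
3. *There are horizontal discs $\Delta_i\ni p_i$, with $\Delta_{i+1}=\Gamma_{\iota_i}\Delta_i$ for $i<N$, such that*
$$\zeta(f(p))\geq\varepsilon+|\xi(p)-\xi(p_N)|^2\qquad\text{for all }p\in\Delta_N\cap B_5.\tag{4}$$

Here $\zeta$, $P$ and $\Gamma_j$ are those of the given system. Lemma 3.4 remains valid for them after the change.

**Proof:** Put $q^+=f(q)$. For large integers $k$ and $l$, let $N=l+k$ and
$$(\iota_0,\dots,\iota_{N-1})=(\underbrace{0,\dots,0}_{l},j_k,\dots,j_1).$$
Let $\Delta_0$ be the flat disc $y=y(q^+)$, and put $\Delta_{i+1}=\Gamma_{\iota_i}\Delta_i$. Let $p_N$ be the point of $\Delta_N$ over $\xi(q)$, and let $p_i\in\Delta_i\cap B_{\iota_i}$ be its successive preimages.

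We first take $k$ large. By Proposition 3.5, whatever $l$ is, the point $f(p_N)$ is close to $q^+$. Moreover, the tangent plane of $f(\Delta_N\cap B_5)$ at that point is close to a plane contained in $\ker d\zeta_{q^+}$.

We then let $l\to\infty$. Every limit point of $p_0$ lies in $W^s\cap\Delta_0=\{q^+\}$, so $p_0\to q^+$. Since the orbit of $q^+$ converges to $P$, some $p_i$ is within $\rho$ of $P$ for large $l$. As $\frac12\le\zeta(p_N)\le2$, Lemma 3.4 gives
$$\tfrac12(2\Lambda)^{-N}\le\varepsilon\le2(\Lambda/2)^{-N}.$$
Since $2\Lambda\theta=0.2$, we get $\theta^l/\varepsilon\le2(2\Lambda)^k(0.2)^l\to0$. So item 2 holds for large $l$.

Consequently, there is an affine map, as close to the identity as we wish, that sends $f(p_N)$ to $p_0$ and sends the above tangent plane into $\ker d\zeta_{p_0}$. Near $q^+$ it agrees with the time-one map $R$ of a $C^\infty$-small vector field $Z$, supported in a fixed small ball around $q^+$.

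Take a fixed flow box around the part $\frac13\le t\le\frac23$ of the $F$-orbit from $q$ to $q^+$. As coordinates use $t$ and the next intersection with the section, so that $F=\varsigma\,\partial_t$ with $\varsigma>0$. Add to $X$ the field $\varsigma\,\vartheta_1(t)Z$, where $\vartheta_1\geq0$ is a fixed bump function of integral one, supported in $(\frac13,\frac23)$. This replaces $f$ by $R\circ f$ on $B_5$, and does not affect the other boxes. The new system is still in $\mathcal V$, and $f(p_N)=p_0$.

The function $\xi\mapsto\zeta(f(\xi,\Delta_N(\xi)))$ now has a critical point at $\xi(p_N)$, with value $\varepsilon$. By (2), its Hessian is $400I+o(1)$ on the square $|\xi-\xi_*|\le\frac14$. This gives (4). $\square$

### 3.5 Controlled trajectories through the periodic orbit

We work with the system given by Proposition 3.6. For a vector $p=(z,a,y)$, put $\nu(p)=|a|+\alpha|y|$. The compact set
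$$\mathcal T=\Big\{p\in\mathcal B:\ \zeta(p)\geq\tfrac\varepsilon2,\ \ \nu(p-p_0)\le\tfrac1{10}\sqrt{\zeta(p)}\Big\}$$
contains $p_0$. The next result is the central step. Note that the pushes in it may be much larger than $\varepsilon$.

**3.7 Proposition:** *Let $p'_0,\dots,p'_{N+1}$ be points of $\mathcal B$ with $p_0'\in\mathcal T$ and $p'_{i+1}=f(p'_i)+\pi_i$, where $\pi_i\in\Pi$. Then $\zeta(p'_i)\geq\varepsilon/2$ for $i\le N$, and*
$$\zeta(p'_{N+1})\geq\tfrac34\varepsilon,\qquad\nu(p'_{N+1}-p_0)\le\tfrac1{20}\sqrt{\zeta(p'_{N+1})}.\tag{5}$$

**Proof:** *Step 1. The control cannot change the itinerary.*

Put $Z_i=\zeta(p'_i)+\zeta(p_i)$ and $\nu_i=\nu(p_i'-p_i)$. Note that $\zeta(p_i)>0$, and that $Z_i\le16$ because both points are in $\mathcal B$. We prove by induction that
$$\zeta(p_i')\geq\tfrac\varepsilon2,\qquad\nu_i\le\tfrac1{10}\sqrt{Z_i}\qquad(0\le i\le N).\tag{6}$$
This holds for $i=0$. Whenever it holds, the $a$-coordinates of $p_i'$ and $p_i$ differ by at most $0.4$, so the two points lie in the same box.

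Suppose that (6) holds for some $i<N$. By Lemma 3.4, $\zeta(p'_{i+1})\geq\varepsilon/2$ and
$$Z_{i+1}\geq\tfrac\Lambda2Z_i+\tfrac\gamma2|\pi_i|.\tag{7}$$
Since $|\zeta(p_i')-\zeta(p_i)|\le Z_i$, we have $|p_i'-p_i|\le Z_i+2\nu_i/\alpha$. The model map multiplies $\nu$ by at most $100$, the map $f-f_0$ has Lipschitz constant $O(\eta)$, and $\nu(\pi_i)\le2\alpha|\pi_i|$. Hence
$$\nu_{i+1}\le101\,\nu_i+\alpha Z_i+2\alpha|\pi_i|\le101\,\nu_i+\frac{4\alpha}\gamma Z_{i+1}.$$
By (7), $\sqrt{Z_i}\le\sqrt{Z_{i+1}}/700$. Also $Z_{i+1}\le4\sqrt{Z_{i+1}}$. Therefore
$$\nu_{i+1}\le\Big(\frac{101}{7000}+\frac{16}{1000}\Big)\sqrt{Z_{i+1}}\le\frac1{10}\sqrt{Z_{i+1}}.$$
This proves (6). In particular, $p_i'\in B_{\iota_i}$ for $i<N$, and $p'_N\in B_5$.

*Step 2. The control moves the point to one side of the discs.*

Write $p_i'=(\xi_i',y_i')$. Let $\tilde p_i=(\xi_i',\Delta_i(\xi_i'))$ and $e_i=y_i'-\Delta_i(\xi_i')$. For $i<N$, the point $f(\tilde p_i)$ lies on $\Delta_{i+1}$, since its $\xi$-coordinate is within $o(1)$ of $\xi'_{i+1}$. Thus
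$$e_{i+1}=f^y(p_i')-f^y(\tilde p_i)+(\pi_i)_y-J_i\big[f^\xi(p_i')-f^\xi(\tilde p_i)+(\pi_i)_\xi\big],$$
where $J_i=o(1)$ is the average of $D\Delta_{i+1}$ along a segment. Averaging $\partial_yf$ along the segment from $\tilde p_i$ to $p_i'$, we get
$$e_{i+1}=S_ie_i+g_i,\qquad S_i=\operatorname{diag}(L_{\iota_i},\theta^2I)+o(1),\qquad g_i=(\pi_i)_y-J_i(\pi_i)_\xi.\tag{8}$$

Consider the convex cone
$$\mathcal Q=\{(b_1,b_2,w):\ |(b_2,w)|\le\alpha\,b_1\}.$$
The first component of $g_i$ is at least $(\gamma-o(1))|\pi_i|$, and the others are $o(1)|\pi_i|$. So $g_i\in\mathcal Q$. In each diagonal matrix in (8), all the other entries are at most $\frac89$ of the first. So $S_i\mathcal Q\subset\mathcal Q$.

Moreover, every $S_i$ has operator norm at most $1$, and those with $i<l$ have norm at most $\theta$. Since $|e_0|\le12$, iterating (8) gives
$$e_N=e^0+e^+,\qquad|e^0|\le12\,\theta^l\le\varepsilon/10,\qquad e^+\in\mathcal Q.\tag{9}$$

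*Step 3. The passage through the fold.*

Put $D=|\xi'_N-\xi(p_N)|$ and $\zeta'=\zeta(p'_{N+1})$. On $B_5$ we have $\partial_y(\zeta\circ f)=db_1+o(1)$, and the $b_1$-component of $e^+$ equals $|e^+|$. Applying (4) to $\tilde p_N$, and then using (9) and Lemma 3.4, we obtain
$$\zeta'\geq\varepsilon+D^2+\tfrac12|e^+|-2|e^0|+\tfrac\gamma2|\pi_N|\geq\tfrac34\varepsilon+D^2+\tfrac\gamma2\big(|e^+|+|\pi_N|\big).\tag{10}$$
This gives the first inequality in (5).

For the second, note that $p'_{N+1}-p_0=f(p_N')-f(p_N)+\pi_N$, and that the $y$-coordinates of $p_N'$ and $p_N$ differ by $e_N+o(1)D$. On $B_5$, the $a$-component of $f_0$ is $b_2$, and its $y$-component is $1$-Lipschitz. The $b_2$-component of $e^+$ is at most $\alpha|e^+|$ in absolute value. Hence
$$\nu(p'_{N+1}-p_0)\le2|e^0|+3\alpha\big(D+|e^+|+|\pi_N|\big).$$
Since $\zeta'\le9$, inequalities (9) and (10) give
$$2|e^0|\le\sqrt\varepsilon\sqrt{\zeta'},\qquad D\le\sqrt{\zeta'},\qquad|e^+|+|\pi_N|\le\frac6\gamma\sqrt{\zeta'}.$$
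Therefore $\nu(p'_{N+1}-p_0)\le(0.01+0.021)\sqrt{\zeta'}$, which proves (5). $\square$

The inequalities (5) are strictly stronger than those defining $\mathcal T$, so the conclusion survives small errors.

**3.8 Lemma:** *There is $\delta>0$ such that every closed $\delta$-trajectory through one of the points $p_0,\dots,p_N$ stays at distance at least $\delta$ from $P$.*

**Proof:** By inserting one turn of the periodic orbit, we may assume that the curve passes through $p_0$. The periodic orbit is confined. For $\delta<\delta_0/2$, Lemma 3.2 and Proposition 3.3 show that the curve is confined too.

Let $p'_0=p_0,p_1',p'_2,\dots\in\mathcal B$ be its successive intersections with the section. Compare each piece with the true trajectory that has the same initial point and control. By Gronwall's inequality and Proposition 3.3, $p'_{i+1}$ is within $O(\delta)$ of $f(p_i')+\Pi$.

For small $\delta$, any $N+2$ consecutive points of such a sequence, starting in $\mathcal T$, satisfy $\zeta\geq\varepsilon/4$ and end in $\mathcal T$. Otherwise, letting $\delta\to0$ and using the compactness of $\mathcal B$, $\mathcal T$ and $\Pi$, we would contradict Proposition 3.7. By induction, $\zeta(p_i')\geq\varepsilon/4$ for all $i$.

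On the other hand, $\zeta(P)=0$, and a $\delta$-trajectory that passes close to $P$ crosses the section close to $P$. The result follows after decreasing $\delta$. $\square$

### 3.6 Generic systems and their control sets

**Proof of Theorem 3.1:** Let $\mathcal V$ be as above. For $\rho>0$, consider the systems in $\mathcal V$ for which there are $x\in M$ and $\delta>0$ such that:

(a) $d(x,P)<\rho$;

(b) every closed $\delta$-trajectory through $x$ stays at distance at least $\delta$ from $P$;

(c) any two points of some neighborhood of $x$ are joined by a trajectory of positive duration whose control stays within $\rho$ of $u_*$.

Let $\mathcal G_\rho$ be the interior of this set of systems. We claim that $\mathcal G_\rho$ is dense in $\mathcal V$.

Smooth systems are dense. By Proposition 3.6 and Lemma 3.8, any system in $\mathcal V$ can therefore be approximated by a smooth system $\Sigma_1=(X,Y)$ satisfying (a) and (b), with $x$ on a periodic orbit of $F=X+Yu_*$. Every system close enough to $\Sigma_1$ satisfies (a) and (b) with the same $x$ and with $\delta/2$. Indeed, its $\delta/2$-trajectories are $\delta$-trajectories of $\Sigma_1$, and $P$ varies continuously.

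Choose coordinates $(x_1,\dots,x_n)$ centered at $x$ in which $F=\partial_1$. Let $Y'$ be obtained by adding to $Y_1$ the field
$$\lambda\sum_{i=0}^{n-1}\frac{x_1^i}{i!}\,\partial_{i+1},$$
multiplied by a cutoff function equal to $1$ near $x$. The matrix with columns $\operatorname{ad}^i_FY_1(x)$, $0\le i<n$, changes by $\lambda I$. It is therefore invertible for all small $\lambda\neq0$.

Take $\hat u\in\operatorname{int}\Omega$ close to $u_*$, and put $X'=F-Y'\hat u$. The system $\Sigma_2=(X',Y')$ is as close to $\Sigma_1$ as we wish. By Lemma 2.2, property (c) holds on a neighborhood of $\Sigma_2$. Hence $\Sigma_2\in\mathcal G_\rho$, and the claim is proved.

The set $\mathcal R=\bigcap_{k\geq1}\mathcal G_{1/k}$ is residual in $\mathcal V$. Take a system in $\mathcal R$, and a control range $\Omega'$ as in item 2, possibly $\Omega$ itself. Let $x^{(k)}$ be the point associated with $\rho=1/k$. Property (b) remains true for the range $\Omega'$, and so does (c) when $k$ is large.

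By Lemma 2.1, $x^{(k)}$ then lies in the interior of a control set $\mathcal C_k$ and in a chain control set $\mathcal E_k$, with
$$0<d(\mathcal C_k,P)<\frac1k,\qquad0<d(\mathcal E_k,P)<\frac1k.$$
These distances take infinitely many values. So there are infinitely many distinct sets $\mathcal C_k$ and infinitely many distinct sets $\mathcal E_k$. This proves items 1 and 2.

Finally, by Lobry's theorem [16], an open and dense set of pairs of smooth vector fields on $M$ generate Lie algebras of full rank at every point. For $r=\infty$, we intersect $\mathcal V$ and $\mathcal R$ with the set of systems for which $(X,Y_1)$ is such a pair. This proves item 3. $\square$

**3.9 Remark:** The phenomenon is not caused by a lack of inputs. The $n\times m$ matrices of rank less than $n$ have codimension $m-n+1$. Hence, for $m\geq2n$, the fields $Y_1,\dots,Y_m$ span every tangent space for an open and dense set of systems. With $\Omega=[-1,1]^m$, Theorem 3.1 therefore holds on a nonempty open set of fully actuated systems.

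**3.10 Remark:** The controls in Lemma 2.2 are piecewise constant. So the statements about control sets also hold for the class of piecewise constant controls used in [2].

**3.11 Remark:** Genericity here is in the sense of Baire, inside the open set $\mathcal V$. We do not claim that every system in $\mathcal V$ has infinitely many control sets with nonempty interior. The proof does not cover the dimensions $3$, $4$ and $5$, the $C^1$ topology, or control ranges without corners. The corner is used in Proposition 3.3, to keep the effect of every control inside a narrow cone.
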